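\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\xp}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Scalar Moments and the Random Tensor Estimate]{Scalar Moments Do Not Imply the Logarithmic Random Tensor Estimate in Order Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
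\subjclass[2020]{60B20, 60E15, 05C80}

\begin{abstract}
The abstract random tensor estimate bounds an $N\times N$ Gaussian chaos of order $k$ by its tensor norms, with a loss of $(\log N)^{k/2}$. For $k=1$, Talagrand's comparison theorem extends it to every sequence whose linear forms are subgaussian. We show that the analogous extension is false for $k\ge 3$. Given $m\ge k$ and $\eps>0$, we construct pairwise independent standard Gaussians for which every scalar polynomial of degree at most $m$ has its Gaussian $L^p$ norm up to a factor $1+\eps$, for all $p\geq1$, while the loss is a power of $N$. The power is asymptotically optimal as $m\to\infty$. If only the scalar Wiener chaos estimate up to degree $m$ is assumed, the optimal power is exactly $1/(2\lfloor m/k\rfloor)$ for every $k\ge2$. If these hypotheses hold in all degrees, with constants depending on the degree, the loss is $N^{o(1)}$ and no better rate is possible.
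\end{abstract}

\maketitle

\section{Introduction}

The non-commutative Khintchine inequality bounds the norm of a Gaussian series with $N\times N$ matrix coefficients by two deterministic quantities, at the price of a factor $\sqrt{\log N}$. It needs very little of the Gaussian law. By Talagrand's comparison theorem (\cite[Theorem 2.10.11]{Tal21}, see also \cite{vH25}), it holds for any sequence whose scalar linear forms are subgaussian, however dependent its terms may be.

The abstract random tensor estimate of Deng, Nahmod, and Yue \cite{DNY22} is the corresponding inequality for products of $k$ Gaussians. Kaneshiro \cite{K25} recently proved it by combining the non-commutative Khintchine inequality with a decoupling argument. The first of these two steps is insensitive to the law, and the theorem in \cite{K25} is stated for pairwise independent Gaussians. This raises the question of how far its hypothesis can be weakened. In particular, is it enough that all \emph{scalar} polynomials behave as in the Gaussian case? We begin by fixing the notation.

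\begin{definition}[Random tensors and their loss]
Fix $k\in\nats$, $J=\{1,\dots,k\}$, and signs $\iota_J\in\{\pm1\}^k$, with $z^{+1}=z$ and $z^{-1}=\overline z$. Let $N\ge 2$ be dyadic and write $[N]=\{1,\dots,N\}$. A \emph{tensor of size $N$} is a real array $h=h_{n_Jab}$ with $n_J\in[N^2]^k$ and $a,b\in[N]$. For a complex sequence $z=(z_n)_{n\in\nats}$, set
\[
G_h(z)_{ab}:=\sum_{n_J}h_{n_Jab}\,\mathcal L(z_{n_J}^{\iota_J}),
\qquad
\sigma(h):=\max_{S\subset J}\|h\|_{an_S\to bn_{J\setminus S}} .
\]
The last norm is the operator norm of $h$, viewed as a matrix indexed by $(a,n_S)$ and $(b,n_{J\setminus S})$. The Laguerre-type polynomial $\mathcal L(z_{n_J}^{\iota_J})$ is the renormalized product from \cite[Section 3]{K25}. It has degree $k$, and it equals $\prod_j z_{n_j}^{\iota_j}$ when the $n_j$ are distinct. The \emph{loss} of a random sequence $X=(X_n)_{n\in\nats}$ is
\[
\Lambda_X(N):=\sup\big\{\xp\|G_h(X)\|_{\op}: h \text{ has size } N \text{ and } \sigma(h)\le1\big\}.
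\]
\end{definition}

Throughout, $g$ is a family of jointly independent standard complex Gaussians. We will use the following case of the known estimate.

\begin{theorem}[{Abstract random tensor estimate \cite[Theorem 1.3]{K25}}]\label{thm:known}
For all tensors $h$ of size $N$ and all $p\ge1$,
\[
\xp\big[\|G_h(g)\|_{\op}^p\big]^{1/p}\le C_k\,(p\log N)^{k/2}\,\sigma(h).
\]
In particular, $\Lambda_g(N)\le C_k(\log N)^{k/2}$.
\end{theorem}

\begin{definition}[Scalar hypotheses]
By a polynomial we mean a complex polynomial in finitely many of the $z_n$ and $\overline{z_n}$. A random sequence $X$ satisfies $\mathrm W(m,K)$ if
\[
\|P(X)\|_p\le K(p-1)^{(\deg P)/2}\,\|P(g)\|_2
\]
for all $p\ge2$ and all polynomials $P$ of degree at most $m$. It satisfies $\mathrm D(m,K)$ if
\[
K^{-1}\|P(g)\|_p\le\|P(X)\|_p\le K\|P(g)\|_p
\]
for all $p\ge1$ and all polynomials $P$ of degree at most $m$.
\end{definition}

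Condition $\mathrm W$ is the Wiener chaos estimate, which is essentially the scalar case of Theorem~\ref{thm:known}. Condition $\mathrm D$ implies it, by hypercontractivity, and is much more demanding: every moment of every polynomial has to be right, including the moments that describe large deviations. For $k=1$, already $\mathrm W(1,K)$ gives $\Lambda_X(N)\le CK\sqrt{\log N}$ by Talagrand's theorem. Our main result shows that from order three on, even $\mathrm D(m,1+\eps)$ allows a polynomial loss.

\begin{theorem}[Failure under Gaussian scalar moments]\label{thm:D}
Let $m\ge k\ge3$, $\ell=\lfloor m/k\rfloor$, $\eps>0$, and
\[
0<\theta<\frac1{2\ell}-\frac1{k\ell^2}.
\]
There is a sequence $X$ of standard complex Gaussians, any $\max(2,\ell)$ of which are independent, that satisfies $\mathrm D(m,1+\eps)$ and has $\Lambda_X(N)\ge N^\theta$ for all large $N$.
\end{theorem}

For $m=k$, the threshold for $\theta$ is $\frac12-\frac1k$. The next theorem shows that the term $\frac1{2\ell}$ cannot be increased, and that it is the exact exponent under condition $\mathrm W$.

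\begin{theorem}[Optimal loss under the Wiener chaos estimate]\label{thm:W}
Let $m\ge k\ge2$ and $\ell=\lfloor m/k\rfloor$.
\begin{enumerate}
\item[(i)] If $X$ satisfies $\mathrm W(m,K)$, then
\[
\Lambda_X(N)\le C(k,m,K)\,N^{\frac1{2\ell}}(\log N)^{k/2}.
\]
\item[(ii)] Let $0<\theta<\frac1{2\ell}$ and $\eps>0$. There is a sequence $X$ of standard complex Gaussians, any $\max(2,\ell)$ of which are independent, that satisfies $\mathrm W(m,1+\eps)$ and has $\Lambda_X(N)\ge N^\theta$ for all large $N$.
\end{enumerate}
\end{theorem}

The estimate was originally stated in \cite{DNY22} with an arbitrarily small power of $N$ in place of the logarithm. Our last theorem separates these two forms. The original one follows from scalar bounds in all degrees, and no quantitative improvement of it does.

\begin{theorem}[Optimal loss under scalar bounds in all degrees]\label{thm:all}
Let $k\ge2$.
\begin{enumerate}
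\item[(i)] If, for every $m$, $X$ satisfies $\mathrm W(m,K_m)$ with some $K_m<\infty$, then $\Lambda_X(N)\le N^{o(1)}$.
\item[(ii)] Let $\omega$ be any function with $\omega(N)=N^{o(1)}$, and let $r\ge2$ and $\eps>0$. There is a sequence $X$ of $r$-wise independent standard complex Gaussians with $\Lambda_X(N)\ge\omega(N)$ for all large $N$, that satisfies $\mathrm W(m,K_m)$ for every $m$. If $k\ge3$, it also satisfies $\mathrm D(m,K_m)$ for every $m$. Here $K_m<\infty$ for all $m$, and $K_m=1+\eps$ for $m\le r$.
\end{enumerate}
\end{theorem}

All three lower bounds are attained by square-free tensors, so they do not depend on the renormalization. They show that ``pairwise independent'' in \cite[Theorem 1.3]{K25} must be read as jointly independent, which is what the proof there uses. The step that breaks down for our sequences is the decoupling lemma (Remark~\ref{rem:decoupling}).

Under condition $\mathrm D$ we do not determine the exact exponent: the lower and upper bounds differ by the factor $1-\frac2{k\ell}$. We also make no claim about condition $\mathrm D$ for $k=2$ beyond the upper bounds above.

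\begin{example}
We describe the construction for $k=m=3$. Take a random graph on $[N]$ with degrees about $N^\alpha$, where $\alpha<\frac13$, and hide a random sign $u_a$ at each vertex. Each edge $ab$ carries three Gaussians, whose product has conditional mean proportional to $u_au_b$. The matrix of these products has norm at least of order $N^\alpha$, whereas $\sigma(h)$ is of order $N^{\alpha/2}$.

A scalar combination of the products is shifted by a multiple of $\sum c_{ab}u_au_b$. Two different mechanisms conceal this shift. For $p\le N^{2\alpha}$, its $L^p$ norm is $O(\sqrt p\,\|c\|_2)$, because small vertex sets span few edges. For $p\ge N^{2\alpha}$, there is an additional term of size $pN^\alpha\|c\|_\infty\le p^{3/2}\|c\|_\infty$. But a single product of three Gaussians already contributes that much.
\end{example}

The proof for general $k$ and $m$ has four ingredients:
\begin{enumerate}
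\item[(i)] Comparison of multi-affine polynomials (Lemma~\ref{lem:affine}, in Section 2.2)
\item[(ii)] Locally sparse graphs (Lemma~\ref{lem:graphs}, in Section 3)
\item[(iii)] A moment estimate for signs planted on forests (Lemma~\ref{lem:forest}, in Section 3)
\item[(iv)] A small perturbation of the Gaussian density (Lemma~\ref{lem:scalar}, in Section 4)
\end{enumerate}
The main new step is (iii).

\begin{remark}
Higher-order Khintchine inequalities go back to Haagerup and Pisier \cite{HP93}; see \cite{BLNvH25} for recent refinements with independent inputs. It is known that domination of scalar marginals does not always give domination of norms. Lata{\l}a \cite{L07} gives an example with a gap of $\sqrt{\log N}$ and a non-Gaussian dominating vector. Also, an i.i.d.\ Gaussian matrix is weakly dominated by the chaos $(g_ag'_b)$ but has a larger trace norm. We know of no earlier example in which one polynomial is evaluated at two sequences with comparable scalar polynomial moments.

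Several devices below are borrowed. The planted model is a version of the censored block model \cite{ABBS14}. Perturbing a Gaussian while keeping its low moments is familiar from \cite{DKS17}. The low-degree method compares planted and null models through first and second moments of polynomials \cite{KWB19,NW26}; here we have to compare all $L^p$ norms with a single constant. Local sparsity of random graphs is used in a similar spirit for integrality gaps \cite{ABLT06}. Lemma~\ref{lem:affine} and the random coloring in Lemma~\ref{lem:signs} are standard decoupling techniques \cite{dlPG99,KW92}. The upper bounds in Theorems~\ref{thm:W} and~\ref{thm:all} are just the moment method.
\end{remark}

\section{Background}

\subsection{Deterministic background}

We will repeatedly use the following consequence of Lagrange interpolation.

\begin{lemma}[Coefficients of bounded polynomials]\label{lem:lagrange}
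Let $R$ be a polynomial of degree at most $m$ in one or two real variables, with coefficients in a normed space. If $\|R\|\le1$ on $[0,1]$, respectively on $[0,1]^2$, then every coefficient of $R$ has norm at most $C_m$.
\end{lemma}

Our tensors come from graphs. For $z\in\complex^k$, write $\psi(z):=\prod_{j\in J}z_j^{\iota_j}$.

\begin{lemma}[Graph tensors]\label{lem:tensor}
Let $k\ge2$, and let $\Gamma$ be a graph on $[N]$ with maximum degree $\Delta\ge1$. Suppose that the pairs $(e,j)$, with $e$ an edge and $j\in J$, have distinct labels $n(e,j)\in[N^2]$. Write $z_e=(z_{n(e,j)})_{j\in J}$. Then there is a square-free tensor $h$ of size $N$ with $\sigma(h)\le\sqrt\Delta$ such that $G_h(z)_{ab}=\psi(z_{ab})$ if $ab$ is an edge and $G_h(z)_{ab}=0$ otherwise.
\end{lemma}

\begin{proof}
Set $h_{n_Jab}=1$ if $ab$ is an edge and $n_j=n(ab,j)$ for all $j$, and set $h_{n_Jab}=0$ otherwise. On the support of $h$, one endpoint together with any one $n_j$ determines all the other indices. So for $S\ne\emptyset,J$, the associated matrix has at most one nonzero entry in each row and column. For $S=\emptyset$, the rows indexed by $a$ have disjoint supports of size at most $\Delta$. The case $S=J$ is symmetric.
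\end{proof}

\subsection{Probabilistic background}

We need two forms of hypercontractivity; see \cite[Chapters 9 and 11]{OD14} and \cite[Chapter 3]{dlPG99}. If $R$ is a polynomial of degree at most $j$ in independent signs and Gaussians, then
\begin{equation}\label{eq:hyper}
\|R\|_p\le(p-1)^{j/2}\|R\|_2\quad(p\ge2),
\qquad
\|R\|_{2p}\le C_j\|R\|_p\quad(p\ge1).
\end{equation}
We also use the upper bound in Lata{\l}a's moment estimate for Rademacher chaos of order two \cite{L99}. Let $u,u'$ be independent sequences of independent uniform signs, $B$ a real matrix, and $p\ge2$. Then
\begin{equation}\label{eq:latala}
\Big\|\sum_{a,b}B_{ab}u_au'_b\Big\|_p\le C\sqrt p\,\|B\|_{\HS}+C\sup_{x,y\in\mathcal K_p}\sum_{a,b}B_{ab}x_ay_b,
\end{equation}
where $\mathcal K_p:=\{x:\|x\|_\infty\le1,\ \|x\|_2^2\le p\}$.

Write $Y\preceq Y'$ if $\xp f(Y)\le\xp f(Y')$ for every convex $f$. A polynomial in vectors $y_e\in\reals^d$ is \emph{multi-affine} if it is affine in each $y_e$ separately.

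\begin{lemma}[Multi-affine comparison]\label{lem:affine}
Let $Y=(Y_e)$ and $Y'=(Y'_e)$ be finite families of independent centered random vectors with finite moments. Let $Q$ be multi-affine of degree at most $m$, and let $p\ge1$.
\begin{enumerate}
\item[(i)] If $Y_e\preceq Y'_e$ for all $e$, then $\|Q(Y)\|_p\le\|Q(Y')\|_p$.
\item[(ii)] Each homogeneous part $Q_i$ of $Q$ satisfies $\|Q_i(Y)\|_p\le C_m\|Q(Y)\|_p$. Hence $\|Q(tY)\|_p\le C_{m,t}\|Q(Y)\|_p$ for all $t\in\reals$.
\item[(iii)] Let $Q$ be real and $p$ even. If $\|\langle w,Y_e\rangle\|_q\le K\|\langle w,Y'_e\rangle\|_q$ for all $w$, all $e$, and all even $q\le p$, then $\|Q(Y)\|_p\le C_{m,K}\|Q(Y')\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), replace the vectors one at a time; $|Q|^p$ is convex in each of them. For (ii), note that $tY_e\preceq Y_e$ for $t\in[0,1]$, and apply Lemma~\ref{lem:lagrange} to $t\mapsto Q(tY)\in L^p$.

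For (iii), let $\tilde Y,\tilde Y'$ be independent copies. We have $Y_e\preceq Y_e-\tilde Y_e$ and
\[
\|\langle w,Y_e-\tilde Y_e\rangle\|_q\le 2K\|\langle w,Y'_e-\tilde Y'_e\rangle\|_q .
\]
For a symmetric variable $\zeta$ and $c\in\reals$, the quantity $\xp(c+\zeta)^p$ is a nonnegative combination of the even moments of $\zeta$. Replacing one vector at a time therefore gives
\[
\|Q(Y)\|_p\le\|Q(Y-\tilde Y)\|_p\le\|Q(2KY'-2K\tilde Y')\|_p .
\]
By (ii) with $t=-1$, applied conditionally on $Y'$, the minus sign may be changed to a plus at the cost of a constant. Finally $Y'_e+\tilde Y'_e\preceq2Y'_e$, so (i) and (ii) complete the proof.
\end{proof}

\begin{lemma}[Mixtures]\label{lem:mixture}
Let $Y,Y'$ be integrable random vectors. If the law of $Y'$ is at least $\beta$ times the law of $Y$, where $0<\beta<1$, then $\beta(Y-\xp Y)\preceq Y'-\xp Y'$.
\end{lemma}

\begin{proof}
Realize $Y'$ by tossing an independent coin that selects $Y$ with probability $\beta$ and some independent vector otherwise. Then $\xp[Y'-\xp Y'\mid Y]=\beta(Y-\xp Y)$, and Jensen's inequality applies.
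\end{proof}

We next turn general polynomials into multi-affine ones. Let $\bg$ be a standard Gaussian vector in $\complex^k$, and fix $m\ge k$. The function $\chi_1:=\sqrt2\,\re\psi$ is a unit vector in the $k$th Wiener chaos of $\bg$. Extend it to an orthonormal basis $\chi_1,\dots,\chi_d$ of the centered real-valued polynomials on $\complex^k$ of degree at most $m$, with each $\chi_i$ in a single chaos, of order $d_i$. Put
\[
\Phi:=(\chi_1,\dots,\chi_d),\qquad \be_1:=(1,0,\dots,0)\in\reals^d .
\]
A polynomial $P$ of degree at most $m$ in vectors $z_e\in\complex^k$ is a linear combination of products $\prod_{e\in F}\chi_{i_e}(z_e)$ with $\sum_{e\in F}d_{i_e}\le\deg P$. Thus
\begin{equation}\label{eq:lift}
P(z)=\tilde P\big((\Phi(z_e))_e\big),
\end{equation}
where $\tilde P$ is multi-affine of degree at most $m$. Each monomial of $\tilde P$ contains at most $\lfloor m/k\rfloor$ first coordinates, because $d_1=k$.

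\begin{lemma}[Growth of moments]\label{lem:growth}
For all $w\in\reals^d$ and $p\ge2$, we have $p^{k/2}|w_1|\le C_{k,m}\|\langle w,\Phi(\bg)\rangle\|_p$.
\end{lemma}

\begin{proof}
Let $f=\langle w,\Phi\rangle$, and let $z\in\complex^k$ with $|z|\le1$. The density of $\bg+\sqrt p\,z$ with respect to $\bg$ has $L^{p/(p-1)}$ norm $\exp(p|z|^2/(p-1))\le\exp(2)$. Hence $|\xp f(\bg+\sqrt p\,z)|\le\exp(2)\|f(\bg)\|_p$. On the other hand,
\[
\xp f(\bg+\sqrt p\,z)=\sum_iw_i\,p^{d_i/2}\chi_i^{\mathrm{top}}(z),
\]
where $\chi_i^{\mathrm{top}}$ is the homogeneous part of $\chi_i$ of degree $d_i$. The $\chi_i^{\mathrm{top}}$ are linearly independent, so the claim follows from the equivalence of norms on their span.
\end{proof}

\section{Planted Signs on Sparse Graphs}

The goal of this section is to show that, on suitable graphs, the dependent signs $u_au_b$ are dominated by independent variables with heavier tails. All graphs are simple and have finite connected components, and paths do not repeat vertices. For a vertex set $Z$, let $e_L(Z)$ be the number of edges that lie on some path of length $L$ with both endpoints in $Z$.

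\begin{definition}[Admissible graphs]
Let $\kappa\ge3$, $\ell\in\nats$, and $A\ge1$. A graph is \emph{$(\kappa,\ell,A)$-admissible} if it has no cycle of length at most $\ell$, and each connected component with maximum degree $\Delta\ge1$ satisfies
\begin{equation}\label{eq:adm}
e_L(Z)\le AL\,|Z|\Big(1+|Z|\,\Delta^{-\frac{2L}{\kappa L-2}}\Big)
\end{equation}
for all $1\le L\le\ell$ and all vertex sets $Z$ in that component.
\end{definition}

Admissibility is preserved by disjoint unions and by decreasing $\ell$, and a single edge is admissible. Taking $|Z|=2$ in \eqref{eq:adm}, we see that
\begin{equation}\label{eq:mult}
\text{two vertices are joined by at most $(6AL)^L$ paths of length $L\le\ell$.}
\end{equation}

\begin{lemma}[Existence of admissible graphs]\label{lem:graphs}
Let $\kappa\ge3$ and $\ell\in\nats$. Let $0<\tau<1$ and
\[
\alpha=(1-\tau)\Big(\frac1\ell-\frac2{\kappa\ell^2}\Big).
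\]
For all large $N$, there is a $(\kappa,\ell,2/\tau)$-admissible graph on $[N]$ with maximum degree at most $2N^\alpha$ and at least $N^{1+\alpha}/4$ edges.
\end{lemma}

\begin{proof}
Keep each possible edge independently with probability $N^{\alpha-1}$. Fix $L\le\ell$, and set
\[
\rho=\frac{2L\alpha}{\kappa L-2},\qquad t=\Big\lceil(2N^\alpha)^{\frac{2L}{\kappa L-2}}\Big\rceil=O(N^\rho),\qquad A_L=\frac{2L}\tau .
\]
Since $\kappa\ge3$, the sequence $L^2/(\kappa L-2)$ is nondecreasing in $L\in\nats$. Therefore
\begin{equation}\label{eq:exponents}
L\alpha+\rho=\frac{\alpha\kappa L^2}{\kappa L-2}\le\frac{\alpha\kappa\ell^2}{\kappa\ell-2}=1-\tau .
\end{equation}

We claim that, with probability $1-o(1)$, $e_L(Z)\le A_L|Z|$ whenever $|Z|\le2t$. Suppose that this fails for some $Z$. Starting from the vertex set $Z$, add paths of length $L$ with endpoints in $Z$ one at a time, until the number $r$ of edges first exceeds $A_L|Z|$. Then $r\le3A_Lt$. A path that brings $r'\ge1$ new edges brings at most $r'-1\le(1-1/L)r'$ new vertices, because its endpoints are old and both of its edges at a new vertex are new. We thus obtain at least $r$ edges on at most $\beta r$ vertices, where
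\[
\beta=1-\frac1L+\frac1{A_L}=1-\frac{1-\tau/2}L\in(0,1).
\]
For a given $r$, the probability that such a vertex set exists is at most
\[
\Big(\frac{3N}{\beta r}\Big)^{\beta r}\big(3rN^{\alpha-1}\big)^r\le\Big(C\,(r/N)^{1-\beta}N^\alpha\Big)^r .
\]
By \eqref{eq:exponents}, $\alpha-(1-\rho)(1-\beta)\le-\tau/(2L)$. Since $r=O(N^\rho)$, the last expression is at most $(C'N^{-\tau/(2L)})^r$. Summing over $r\ge1$ proves the claim.

Now split an arbitrary set $Z$ into $b=\lceil|Z|/t\rceil$ parts $Z_i$ of size at most $t$. If $b\ge2$, the claim gives
\[
e_L(Z)\le\sum_{i<j}e_L(Z_i\cup Z_j)\le A_L(b-1)|Z|\le A_L|Z|^2/t .
\]
So \eqref{eq:adm} holds with $A=2/\tau$ for every $\Delta\le2N^\alpha$.

With probability $1-o(1)$, the maximum degree is at most $2N^\alpha$ and there are at least $N^{1+\alpha}/3$ edges. The expected number of cycles of length at most $\ell$ is at most $\ell N^{\alpha\ell}=o(N)$. Delete one edge from each such cycle. This does not increase any $e_L(Z)$, and it leaves the required graph.
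\end{proof}

For the rest of this section, $\Gamma$ is a finite $(\kappa,\ell,A)$-admissible graph and $p\ge2$ is an even integer. Implicit constants depend only on $\kappa$, $\ell$, and $A$. Let $(u_v)$ be independent uniform signs on the vertices, and let $(\gamma_e)$ be independent real standard Gaussians on the edges, independent of $u$. Define
\[
\xi_{vv'}:=u_vu_{v'},\qquad\eta_e:=\sgn(\gamma_e)|\gamma_e|^\kappa .
\]
For $q\ge2$, we have $\|\eta_e\|_q\ge\|\gamma_e\|_q$ and $\|\eta_e\|_q\asymp q^{\kappa/2}$.

We first treat polynomials whose monomials all have the same shape. Let $T$ be a forest with at most $\ell$ edges and no isolated vertices; we identify $T$ with its edge set. Attach to its vertices $i$ pairwise disjoint vertex sets $V_i$ of $\Gamma$. Let $\mathcal F$ be the set of all $f=(f_i)\in\prod_iV_i$ such that $f_if_j$ is an edge of $\Gamma$ whenever $ij\in T$. Given real coefficients $(c_f)_{f\in\mathcal F}$, a set $O$ of vertices of $T$, and a subset $T'\subset T$, put
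\[
M(O,T'):=\Big\|\sum_{f\in\mathcal F}c_f\prod_{i\in O}u_{f_i}\prod_{ij\in T'}\eta_{f_if_j}\Big\|_p .
\]

\begin{lemma}[Forest estimate]\label{lem:forest}
If $O$ contains all leaves of $T$, then $M(O,\emptyset)\lesssim M(\emptyset,T)$.
\end{lemma}

\begin{proof}
Let $(\mathrm P_L)$ be the statement of the lemma when $T$ is a path of length $L$ and $O$ consists of its two endpoints. It is understood for all admissible graphs, all $V_i$ and $c_f$, and all even $p$.

\smallskip
\emph{Step 1: two rules.} First,
\begin{itemize}
\item[(a)] if $i$ is incident to an edge of $T'$, then adding $i$ to $O$, or removing it, does not change $M(O,T')$.
\end{itemize}
Indeed, choose $ij\in T'$ and replace $\eta_{vv'}$ by $u_v\eta_{vv'}$ for all $v\in V_i$ and $v'\in V_j$. This preserves the law of $(u,\eta)$ and multiplies each summand by $u_{f_i}$. Second,
\begin{itemize}
\item[(b)] if $(\mathrm P_L)$ holds and $\pi\subset T\setminus T'$ is a path of length $L$, each endpoint of which lies in $O$ or is incident to $T'$, then $M(O,T')\lesssim M(O,T'\cup\pi)$.
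\end{itemize}
By (a), we may assume that both endpoints $i,i'$ lie in $O$. Condition on the signs outside $V_i\cup V_{i'}$ and on the variables $\eta$ attached to $T'$. Sum over the coordinates of $f$ outside $\pi$, and apply $(\mathrm P_L)$ to the resulting coefficients. This bounds $M(O,T')$ by a constant times $M(O\setminus\{i,i'\},T'\cup\pi)$, which equals $M(O,T'\cup\pi)$ by (a).

\smallskip
\emph{Step 2: reduction to paths.} Assume $(\mathrm P_L)$ for all $L\le\ell$. If $T'\ne T$, choose a maximal path in $T\setminus T'$. Its endpoints have degree one in $T\setminus T'$, so each is a leaf of $T$ or is incident to $T'$. Hence (b) applies. Starting from $T'=\emptyset$, we reach $M(O,\emptyset)\lesssim M(O,T)$ in at most $\ell$ steps, and $M(O,T)=M(\emptyset,T)$ by (a).

\smallskip
It remains to prove $(\mathrm P_L)$, which we do by induction on $L$. Let the path have vertices $0,1,\dots,L$, and write $M=M(\emptyset,T)$. On both sides of $(\mathrm P_L)$, the contributions of different components of $\Gamma$ are independent and symmetric. Expanding the $p$th power, we see that it suffices to treat each component for all even exponents. So let $\Gamma$ be connected, with maximum degree $\Delta$.

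\smallskip
\emph{Step 3: first bounds.} We have
\begin{equation}\label{eq:lower}
M\gtrsim\sqrt p\,\|c\|_2,\qquad M\gtrsim p^{\kappa L/2}\|c\|_\infty .
\end{equation}
For the first bound, condition on all $\eta_e$ except those between $V_0$ and $V_1$. Comparing even moments, we may replace these by the $\gamma_e$, and then bound the $L^p$ norm of the conditional standard deviation from below by its $L^2$ norm. For the second bound, take the conditional expectation given the variables on one path $f$.

Apply \eqref{eq:latala} to $B_{ab}=\sum_{f:\,f_0=a,\,f_L=b}c_f$. By \eqref{eq:mult}, $\|B\|_{\HS}\lesssim\|c\|_2$. In view of \eqref{eq:lower}, it is enough to show that, for $x,y\in\mathcal K_p$ indexed by $V_0$ and $V_L$,
\begin{equation}\label{eq:goal}
\Big|\sum_{f\in\mathcal F}c_f\,x_{f_0}y_{f_L}\Big|\lesssim M .
\end{equation}
Suppose first that $p\ge\Delta^{2L/(\kappa L-2)}$. At most $\Delta^L$ paths start at any given vertex, so the left side is at most
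\[
\tfrac12\|c\|_\infty\sum_f\big(x_{f_0}^2+y_{f_L}^2\big)\le p\Delta^L\|c\|_\infty\le p^{\kappa L/2}\|c\|_\infty\lesssim M .
\]

\smallskip
\emph{Step 4: heavy vertices.} Now let $p<\Delta^{2L/(\kappa L-2)}$. Form a random set $Z$ by including each $a\in V_0$ with probability $x_a^2$ and each $b\in V_L$ with probability $y_b^2$, independently. Then $\xp|Z|\le2p$ and $\xp|Z|^2\le4p^2+2p$, so \eqref{eq:adm} gives
\begin{equation}\label{eq:EZ}
\xp\,e_L(Z)\lesssim p .
\end{equation}
For $v\in V_i$, define
\[
\mu(v):=\sum_{(f_0,\dots,f_i):\,f_i=v}x_{f_0}^2,
\qquad
\nu(v):=\sum_{(f_i,\dots,f_L):\,f_i=v}y_{f_L}^2,
\]
where the sums run over paths in $\Gamma$ with $f_j\in V_j$. In particular, $\mu\le1$ on $V_0$ and $\nu\le1$ on $V_L$. By \eqref{eq:mult}, the probability that one of the paths in the first sum starts in $Z$ is $\gtrsim\min(1,\mu(v))$. Likewise, the probability that one of the paths in the second sum ends in $Z$ is $\gtrsim\min(1,\nu(v))$. Events of the first kind are independent of events of the second kind. Since the $V_j$ are disjoint, such partial paths concatenate to paths.

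Consequently, an edge $vv'$ with $v\in V_{i-1}$ and $v'\in V_i$ is counted by $e_L(Z)$ with probability $\gtrsim\min(1,\mu(v))\min(1,\nu(v'))$. Also, each vertex of
\[
U:=\{v\in V_1\cup\dots\cup V_{L-1}:\mu(v)>1\text{ and }\nu(v)>1\}
\]
lies on a counted edge with probability $\gtrsim1$. From \eqref{eq:EZ} we deduce
\begin{equation}\label{eq:heavy}
|U|\lesssim p,
\qquad
\sum_{i=1}^L\ \sum_{\substack{vv'\text{ an edge},\ v\in V_{i-1},\ v'\in V_i\\ \mu(v)\le1,\ \nu(v')\le1}}\mu(v)\nu(v')\lesssim p .
\end{equation}

\smallskip
\emph{Step 5: paths that avoid $U$.} Let $f$ be such a path, and let $i\in[L]$ be maximal with $\mu(f_{i-1})\le1$. Then $\nu(f_i)\le1$. This is clear if $i=L$, and otherwise it follows from $\mu(f_i)>1$ and $f_i\notin U$. So $f$ uses one of the edges in \eqref{eq:heavy}, and therefore
\[
\sum_{f\text{ avoids }U}x_{f_0}^2y_{f_L}^2\lesssim p .
\]
By Cauchy--Schwarz and \eqref{eq:lower}, these paths contribute $\lesssim\sqrt p\,\|c\|_2\lesssim M$ to \eqref{eq:goal}. If $L=1$, then $U$ is empty and we are done.

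\smallskip
\emph{Step 6: paths that meet $U$.} By inclusion--exclusion, it suffices to bound
\[
\Sigma_I:=\sum_fc_f\,x_{f_0}y_{f_L}\prod_{i\in I}\mathbf 1_U(f_i)
\]
for each nonempty $I\subset\{1,\dots,L-1\}$. Let $w$ equal $x$ on $V_0$, $y$ on $V_L$, and $\mathbf 1_U$ elsewhere. Put $\Pi=\prod_v(1+w_vu_v)$ and $O=I\cup\{0,L\}$. Then
\[
\Sigma_I=\xp\Big[\Pi\sum_fc_f\prod_{i\in O}u_{f_i}\Big].
\]
We have $\Pi\ge0$ and $\xp\Pi=1$. By \eqref{eq:heavy}, $\xp\Pi^2\le\exp(\|w\|_2^2)\le\exp(Cp)$. Interpolation gives $\|\Pi\|_{p/(p-1)}\le\|\Pi\|_2^{2/p}\lesssim1$, and so $|\Sigma_I|\lesssim M(O,\emptyset)$ by H\"older's inequality.

The vertices in $O$ cut $T$ into paths of length less than $L$. By the inductive hypothesis, rule (b) applies to each of them. Together with (a), this gives $M(O,\emptyset)\lesssim M$ and proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Domination of the planted signs]\label{lem:signs}
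Let $Q$ be a real multi-affine polynomial of degree at most $\ell$ in scalar variables indexed by the edges of $\Gamma$. Then $\|Q(\xi)\|_p\lesssim\|Q(\eta)\|_p$ for all even $p$.
\end{lemma}

\begin{proof}
Write $Q(z)=\sum_Fq_F\prod_{e\in F}z_e$. The constant term satisfies $|q_\emptyset|=|\xp Q(\eta)|\le\|Q(\eta)\|_p$. Every other $F$ is a forest, since $\Gamma$ has no cycle of length at most $\ell$. It therefore suffices to bound the part $Q_T$ of $Q$ in which $F$ is isomorphic to a given forest $T$, say with $t$ vertices.

Color the vertices of $\Gamma$ independently and uniformly with the vertices of $T$, and let $V_i$ be the color classes. For $f\in\mathcal F$, write $f(T)=\{f_if_j:ij\in T\}$, and set
\[
Q_{T,V}(z):=\sum_{f\in\mathcal F}q_{f(T)}\prod_{e\in f(T)}z_e .
\]
The average of $Q_{T,V}$ over all colorings is $t^{-t}|\mathrm{Aut}\,T|\,Q_T$. So we may fix a coloring. We have $\prod_{e\in f(T)}\xi_e=\prod_{i\in O}u_{f_i}$, where $O$ is the set of vertices of odd degree in $T$. This set contains all leaves, so Lemma~\ref{lem:forest} gives $\|Q_{T,V}(\xi)\|_p\lesssim\|Q_{T,V}(\eta)\|_p$.

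It remains to extract $Q_{T,V}(\eta)$ from $Q(\eta)$ by operations that are bounded on $L^p$. First pass to the homogeneous part of degree $|T|$, using Lemma~\ref{lem:affine}(ii). Next, for each $ij\in T$, multiply all variables between $V_i$ and $V_j$ by a common random sign $s_{ij}$. Multiply the result by $\prod_{ij\in T}s_{ij}$ and average over these independent signs. This keeps the monomials with exactly one edge between $V_i$ and $V_j$ for each $ij\in T$.

Finally, independently for each $i$ and each $v\in V_i$, choose signs $(s_v^j)_{j:\,ij\in T}$ uniformly subject to having product $1$. For $ij\in T$, $v\in V_i$, and $v'\in V_j$, multiply $\eta_{vv'}$ by $s_v^js_{v'}^i$, and average. A monomial survives exactly when, for each $i$, all of its edges that meet $V_i$ do so in the same vertex. What is left is $Q_{T,V}(\eta)$. Both averages are contractions, because the $\eta_e$ are independent and symmetric.
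\end{proof}

\section{The Proofs of the Main Theorems}

We now hide the signs $\xi_e$ inside Gaussian variables. Throughout this section, $m\ge k\ge2$.

\begin{definition}[Planted sequences]
Let $0<\delta\le\frac12$. An \emph{$(m,\delta)$-perturbation} is a pair $(\phi,\lambda)$, with $\phi:\complex^k\to[-\delta,\delta]$ measurable and $\lambda\ge0$, such that
\begin{equation}\label{eq:phi}
\xp[\phi(\bg)f(\bg)]=\lambda\,\xp[\chi_1(\bg)f(\bg)]\quad\text{for all polynomials $f$ of degree at most $m$}.
\end{equation}
Suppose that each edge $e$ of a graph carries a perturbation $(\phi_e,\lambda_e)$. Draw independent uniform signs $u_v$, and put $\xi_{vv'}=u_vu_{v'}$. Given $u$, let the vectors $X_e\in\complex^k$ be independent, with density $1+\xi_e\phi_e$ with respect to the law of $\bg$. The coordinates of all the $X_e$ form the \emph{planted sequence} $X$.
\end{definition}

Taking $f=1$ and $f=\chi_1$ in \eqref{eq:phi} gives $\xp\phi(\bg)=0$ and $\lambda\le\delta$. Perturbations with $\lambda>0$ exist for all $m$ and $\delta$. Indeed, $\xp[\mathbf 1_{|\bg|\le1}q(\bg)f(\bg)]$ is an inner product on the real polynomials of degree at most $m$. So some $q$ represents the functional $f\mapsto\xp[\chi_1(\bg)f(\bg)]$, and we take $\phi=\lambda q\mathbf 1_{|z|\le1}$ with $\lambda$ small.

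On any forest, the $\xi_e$ are independent uniform signs, so the corresponding $X_e$ are independent copies of $\bg$. On a $(\kappa,\ell,A)$-admissible graph, $X$ therefore consists of standard complex Gaussians, any $\max(2,\ell)$ of which are independent.

\begin{lemma}[Scalar polynomials]\label{lem:scalar}
Let $\ell=\lfloor m/k\rfloor$, $\kappa\ge3$, $A\ge1$, and $\eps>0$. There is $\delta\in(0,\frac12]$, depending only on these parameters and on $k,m$, with the following property. Every planted sequence on a $(\kappa,\ell,A)$-admissible graph with $(m,\delta)$-perturbations satisfies $\mathrm W(m,1+\eps)$. If $\kappa=k$, it also satisfies $\mathrm D(m,1+\eps)$.
\end{lemma}

\begin{proof}
Let $P$ have degree at most $m$. It involves only finitely many components, so we may assume that the graph is finite. Let $(g_e)$ be independent copies of $\bg$, independent of $u$. With $\tilde P$ as in \eqref{eq:lift}, define
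\[
R(s,t):=\tilde P\Big(\big(s\,\delta^{-1}\lambda_e\xi_e\be_1+t\,\Phi(g_e)\big)_e\Big).
\]
Then $R(0,1)=P(g)$. The constants below depend on $k,m,\kappa,A$, but not on $\delta$.

By \eqref{eq:phi}, $\xp[\Phi(X_e)\mid u]=\lambda_e\xi_e\be_1$. The conditional density of $X_e$ lies between $1-\delta$ and $1+\delta$. So Lemma~\ref{lem:mixture} shows that, given $u$,
\[
(1-\delta)\Phi(g_e)\preceq\Phi(X_e)-\lambda_e\xi_e\be_1\preceq(1+\delta)\Phi(g_e).
\]
Applying Lemma~\ref{lem:affine}(i) conditionally on $u$, we obtain for all $p\ge1$ that
\begin{equation}\label{eq:sandwich}
\|R(\delta,1-\delta)\|_p\le\|P(X)\|_p\le\|R(\delta,1+\delta)\|_p .
\end{equation}

We claim that
\begin{equation}\label{eq:Rbound}
\|R(s,t)\|_p\le C\|P(g)\|_p\qquad\text{for all }s,t\in[0,1]
\end{equation}
holds for $p=2$, and for all $p\ge1$ if $\kappa=k$. By splitting into real and imaginary parts, we may assume that $P$ is real-valued. By the second bound in \eqref{eq:hyper}, we may assume that $p$ is even. Given $g$, the variable $R(s,t)$ is multi-affine of degree at most $\ell$ in $\xi$. So Lemma~\ref{lem:signs} gives
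\[
\|R(s,t)\|_p\le C\|\tilde P(Y)\|_p,\qquad Y_e:=s\,\delta^{-1}\lambda_e\eta_e\be_1+t\,\Phi(g_e),
\]
with $\eta$ independent of $g$. The $Y_e$ are independent and centered, and
\[
\|\langle w,Y_e\rangle\|_q\le Cq^{\kappa/2}|w_1|+\|\langle w,\Phi(g_e)\rangle\|_q .
\]
By Lemma~\ref{lem:growth}, the right side is at most $C\|\langle w,\Phi(g_e)\rangle\|_q$ when $q=2$, and for all $q\ge2$ when $\kappa=k$. Now Lemma~\ref{lem:affine}(iii) proves \eqref{eq:Rbound}.

The map $(s,t)\mapsto R(s,t)\in L^p$ is a polynomial of degree at most $m$. Hence \eqref{eq:Rbound} and Lemma~\ref{lem:lagrange} yield, for the same values of $p$,
\begin{equation}\label{eq:close}
\|R(\delta,1\pm\delta)-P(g)\|_p\le C\delta\,\|P(g)\|_p .
\end{equation}
Choose $\delta$ with $C\delta\le\eps/(1+\eps)$. If $\kappa=k$, then \eqref{eq:sandwich} and \eqref{eq:close} give $\mathrm D(m,1+\eps)$.

For general $\kappa$, note that $\xi_e$ has degree $2\le k$ in $u$. Thus $R(\delta,1+\delta)$ has degree at most $\deg P$ in $(u,g)$. Combining \eqref{eq:sandwich}, \eqref{eq:hyper}, and \eqref{eq:close} with $p=2$, we get
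\[
\|P(X)\|_p\le(p-1)^{(\deg P)/2}\|R(\delta,1+\delta)\|_2\le(1+\eps)(p-1)^{(\deg P)/2}\|P(g)\|_2
\]
for all $p\ge2$. This is $\mathrm W(m,1+\eps)$.
\end{proof}

\begin{lemma}[The operator norm]\label{lem:norm}
Let $X$ be a planted sequence on a graph that contains a graph $\Gamma$ on $[N]$ with maximum degree at most $2N^\alpha$ and at least $N^{1+\alpha}/4$ edges. Suppose that $\lambda_e=\lambda$ on $\Gamma$, and that the variables on $\Gamma$ have labels in $[N^2]$. Then $\Lambda_X(N)\ge\lambda N^{\alpha/2}/4$.
\end{lemma}

\begin{proof}
Let $h$ be the tensor from Lemma~\ref{lem:tensor}, so that $\sigma(h)\le\sqrt{2N^\alpha}$. By \eqref{eq:phi}, $\xp[\xi_e\re\psi(X_e)]=\lambda/\sqrt2$ for each edge of $\Gamma$. Testing the matrix against the unit vector $u/\sqrt N$ gives
\[
\xp\|G_h(X)\|_{\op}\ge\frac1N\,\xp\sum_{a,b}u_au_b\re G_h(X)_{ab}\ge\frac2N\cdot\frac{N^{1+\alpha}}4\cdot\frac\lambda{\sqrt2}=\frac{\lambda N^\alpha}{2\sqrt2}.\qedhere
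\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D} and Theorem~\ref{thm:W}\textup{(ii)}]
For Theorem~\ref{thm:D}, take $\kappa=k$. For Theorem~\ref{thm:W}(ii), take $\kappa\ge3$ so large that $\theta<\frac1{2\ell}-\frac1{\kappa\ell^2}$. In both cases we can choose $\tau\in(0,1)$ such that the exponent $\alpha$ in Lemma~\ref{lem:graphs} exceeds $2\theta$.

For each dyadic $N\ge N_0$, take a graph $\Gamma_N$ from that lemma. The disjoint union of these graphs is $(\kappa,\ell,2/\tau)$-admissible. Let $\delta$ be as in Lemma~\ref{lem:scalar}, and place the same $(m,\delta)$-perturbation, with $\lambda>0$, on every edge. The planted sequence $X$ then has the stated independence and scalar properties.

Label its terms consecutively, in increasing order of $N$. The graphs up to $\Gamma_N$ carry at most $2kN^{1+\alpha}$ variables, which is at most $N^2$ for large $N$. So Lemma~\ref{lem:norm} gives $\Lambda_X(N)\ge\lambda N^{\alpha/2}/4\ge N^\theta$ for all large $N$.
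\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}\textup{(i)}]
Write $G=G_h(z)$, and let $B(z)=GG^*G\cdots$ be the alternating product with $\ell$ factors. Its entries are polynomials of degree at most $k\ell\le m$, and $\|B\|_{\op}=\|G\|_{\op}^\ell$. Applying $\mathrm W(m,K)$ with $p=2$ to each entry, we find
\[
\xp\|G_h(X)\|_{\op}^{2\ell}\le\xp\|B(X)\|_{\HS}^2\le K^2\,\xp\|B(g)\|_{\HS}^2\le K^2N\,\xp\|G_h(g)\|_{\op}^{2\ell}.
\]
The claim follows from Theorem~\ref{thm:known} with $p=2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Part (i) follows from Theorem~\ref{thm:W}(i), since $m$ is arbitrary.

For (ii), let $\kappa=\max(k,3)$ and $\tau=\frac12$. For each $\ell\ge r$, let $\alpha_\ell\le\frac12$ be the exponent in Lemma~\ref{lem:graphs}. Let $\delta_\ell$ be given by Lemma~\ref{lem:scalar} for $m=k\ell$ and $A=4$; we may assume that $\delta_\ell$ is decreasing in $\ell$. Fix a $(k\ell,\delta_\ell)$-perturbation $(\phi_\ell,\lambda_\ell)$ with $\lambda_\ell>0$. Since $\omega(N)=N^{o(1)}$, there are dyadic numbers $4k^2\le N_r<N_{r+1}<\cdots$ such that, for all $N\ge N_\ell$, Lemma~\ref{lem:graphs} applies with parameter $\ell$ and
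\[
\lambda_\ell N^{\alpha_\ell/2}/4\ge\omega(N).
\]
For dyadic $N$ with $N_\ell\le N<N_{\ell+1}$, take the corresponding $(\kappa,\ell,4)$-admissible graph $\Gamma_N$, and place $(\phi_\ell,\lambda_\ell)$ on its edges. Let $X$ be the planted sequence on the disjoint union, labeled consecutively. The union has no cycle of length at most $r$, so $X$ is $r$-wise independent. The graphs up to $\Gamma_N$ carry at most $2kN^{3/2}\le N^2$ variables. Hence Lemma~\ref{lem:norm} gives $\Lambda_X(N)\ge\omega(N)$ for $N\ge N_r$.

Now fix $\ell\ge r$. The graphs $\Gamma_N$ with $N<N_\ell$ have finitely many edges in total, say $n_\ell$. Let $X'$ be obtained from $X$ by replacing the vectors on these edges with independent copies of $\bg$. Regarding these edges as isolated and carrying the perturbation $(0,0)$, we see that $X'$ is a planted sequence on a $(\kappa,\ell,4)$-admissible graph with $(k\ell,\delta_\ell)$-perturbations. By Lemma~\ref{lem:scalar}, $X'$ satisfies $\mathrm W(k\ell,1+\eps)$, and also $\mathrm D(k\ell,1+\eps)$ if $k\ge3$.

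The law of $X$ has a density between $2^{-n_\ell}$ and $2^{n_\ell}$ with respect to the law of $X'$. So $X$ satisfies the same conditions with the constant $2^{n_\ell}(1+\eps)$. Since $\ell$ is arbitrary and $n_r=0$, the proof is complete.
\end{proof}

\begin{remark}\label{rem:decoupling}
We can locate the step of \cite{K25} that fails. Let $X$ and $\alpha$ be as in the proof of Theorem~\ref{thm:D}, and let $h$ be the tensor of $\Gamma_N$. The decoupling inequality \cite[Lemma 4.2]{K25} would bound $\xp\|G_h(X)\|_{\op}$ by the expected norms of $k$ matrices. In each of them, one factor of $\psi(X_e)$ is taken from an independent copy $\tilde X$.

Condition on $X$, and apply the case $k=1$ to the subgaussian sequence $\tilde X$. Each of these expected norms is then at most
\[
C\sqrt{N^\alpha\log N}\ \xp\max_{n\le N^2}|X_n|^{k-1}\le C'N^{\alpha/2}(\log N)^{k/2}.
\]
But $\xp\|G_h(X)\|_{\op}\ge cN^\alpha$. Thus matrix-valued decoupling fails by a power of $N$ for this sequence, although all its scalar polynomials of degree at most $m$ have their Gaussian $L^p$ norms up to the factor $1+\eps$.
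\end{remark}

\end{document}
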